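# Cutoff and entropy growth in random quantum master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a chaotic quantum system driven by white noise reaches its steady state. The Hamiltonian and a single jump operator are independent $N\times N$ GOE matrices, and $N\to\infty$ at fixed dissipation strength $\gamma>0$. We prove that, almost surely, the von Neumann entropy of every pure initial state grows linearly, up to $o(\log N)$, at a common rate $h(\gamma)$ until it saturates. The trace distance to the steady state falls abruptly from one to zero at time $(1+o(1))\log N/h$. We show that $h=\frac{\gamma}{2}\log(\sqrt{2e}/\gamma)+o(\gamma)$ as $\gamma\to0$, and that $h$ is of order $\gamma^{-1/3}$ as $\gamma\to\infty$. In both limits $h$ is parametrically larger than the reported spectral gap of the master equation.

---

Relaxation in open quantum systems is usually described through the gap $\Delta$ of the Liouvillian. Can, Oganesyan, Orgad and Gopalakrishnan [1] studied this gap for a random Hamiltonian with one random Hermitian jump operator. Using perturbation theory and numerics, they found $\Delta\simeq\gamma/2$ at weak dissipation, where they approximated the dynamics by depolarizing noise. At strong dissipation they found $\Delta\simeq2/\gamma$, set by an isolated mid-gap state. Related work has treated the spectra, steady states and purity decay of random Lindbladians [2–6]. Here we ask how long it takes before the *state* of this system is indistinguishable from the steady state, and whether the mid-gap state sets that time.

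An abrupt approach to equilibrium is called a cutoff. Quantum examples include product and commuting Liouvillians [7] and quadratic fermions [8]. Linear entropy growth in open chaotic systems was proposed by Zurek and Paz [9]. Alicki *et al.* [10] bounded the average entropy from above in terms of the Alicki–Fannes dynamical entropy [11], observed linear growth numerically, and connected it with free probability. The closest rigorous results we know are classical: cutoff on Ramanujan graphs [12], and the theorem of Bordenave and Lacoin [13] that strong convergence and a Haagerup inequality give cutoff at an entropic time. We borrow their strategy. The quantum problem needs a further ingredient, because there is a continuum of initial states and these may be correlated with the random matrices. To our knowledge, neither cutoff nor the entropy rate has been obtained for this model.

*Master equation.*—Let $H$ and $L$ be independent GOE matrices with density proportional to $\exp(-\frac N2\operatorname{Tr}H^2)$, and let

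$$\mathcal L\rho=-i[H,\rho]-\frac\gamma2[L,[L,\rho]],\qquad \Phi_t=e^{t\mathcal L}. \tag{1}$$

Then $\Phi_t\rho=\mathbb E\,U_t\rho U_t^\dagger$, where $B$ is a Brownian motion and

$$dU_t=\Big(-iH-\frac\gamma2L^2\Big)U_t\,dt-i\sqrt\gamma\,LU_t\,dB_t,\qquad U_0=1. \tag{2}$$

The symbol $\mathbb E$ never includes an average over $H$ or $L$.

As $N\to\infty$, the pair $(H,L)$ is modeled by free semicircular operators $(\mathsf H,\mathsf L)$ of variance $1/2$. They act on a Fock space $\mathcal F$ with vacuum $\Omega$. Let $\mathsf U_t$ solve Eq. (2) for this pair, and define

$$\sigma_t=\mathbb E\,|\mathsf U_t\Omega\rangle\langle\mathsf U_t\Omega|,\qquad S(t)=-\operatorname{Tr}\sigma_t\log\sigma_t,\qquad h(\gamma)=\lim_{t\to\infty}\frac{S(t)}t. \tag{3}$$

Thus $h$ is the entropy per unit time that an infinite system at infinite temperature deposits in its environment.

*General properties.*—This single rate controls the approach to the steady state.

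**Theorem 1.** *Fix $\gamma>0$. The limit $h$ exists, and $0<h<\infty$. Fix $a>0$ and put $t=a\log N/h$. Almost surely, as $N\to\infty$:*

1. *$S(\Phi_t\rho)/\log N\to\min(a,1)$, uniformly over pure states $\rho$;*
2. *if $a<1$, then $\frac12\|\Phi_t\rho-1/N\|_1\to1$, uniformly over pure states;*
3. *if $a>1$, then $\frac12\|\Phi_t\rho-1/N\|_1\to0$, uniformly over all states.*

In particular, eigenstates of $H$ or $L$ mix neither sooner nor later than any other pure state, to leading order.

The proof groups the Kraus operators of $\Phi_T$ into shells of $2^j$ operators. On matrices whose rank is a small fraction of $N$, shell $j$ contracts the Hilbert–Schmidt norm by $2^{-j/2}$, up to a power of $T$. Slow modes do not obstruct this estimate, because it concerns only matrices of small rank. A law of large numbers for $j$ then gives the rate $h$.

*Weak dissipation.*—The rate is explicit through order $\gamma$.

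**Theorem 2.** *As $\gamma\to0$,*

$$h(\gamma)=\frac\gamma2\log\frac{\sqrt{2e}}{\gamma}+o(\gamma). \tag{4}$$

Jumps occur at rate $\gamma/2$, and after each one the environment resolves the new energy to within a linewidth of order $\gamma$. This accounts for the logarithm. The constant contains the differential entropy of the semicircle law. A depolarizing approximation treats each jump as complete randomization, and so predicts a mixing time independent of $N$. By Theorem 1, that prediction fails at every fixed $\gamma$.

*Strong dissipation.*—The Zeno effect slows entropy production much less than it slows the mid-gap state.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $\gamma\ge1$,*

$$c\,\gamma^{-1/3}\le h(\gamma)\le C\,\gamma^{-1/3}. \tag{5}$$

The exponent has a heuristic explanation. The population rates of Ref. [1] fall off as the inverse square of the change in $L$, so the value of $L$ typically moves by $t/\gamma$ in time $t$. In the same time the environment measures $L$ with resolution $(\gamma t)^{-1/2}$. The motion becomes visible at $t\sim\gamma^{1/3}$. The same exponent occurs for an emitter coupled to a gapless dissipative bath [14].

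*Discussion.*—The usual spectral estimate of the mixing time is $\log N/(2\Delta)$. With the gaps reported in Ref. [1], it is too long by a factor $\frac12\log(1/\gamma)$ at weak dissipation, and by a factor of order $\gamma^{2/3}$ at strong dissipation. The mid-gap state therefore does not set the leading mixing time.

We quote those gap values only for comparison and do not use them in the proofs. All our results take $N\to\infty$ first. We have not determined the width of the cutoff window, or a limiting constant in Eq. (5).

---

# Supplemental Material

Section I constructs the entropy rate. Sections II, III and IV prove Theorems 1, 2 and 3.

## I. The free model and the entropy rate

### A. Statement of the problem

Let $\mu$ be the semicircle law with density $\nu(x)=\pi^{-1}\sqrt{2-x^2}$. Its Fourier transform $\hat\mu$ is real, bounded and integrable, and has zeros. Let $\tau(X)=\langle\Omega,X\Omega\rangle$ be the trace on the von Neumann algebra generated by $\mathsf H,\mathsf L$, and put $\|X\|_\tau=\|X\Omega\|$.

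We write $\|\cdot\|_2$ for the unnormalized Hilbert–Schmidt norm, and $p_1\ge p_2\ge\cdots$ for the eigenvalues of a state. Almost surely $\|H\|,\|L\|\le2$ for large $N$, and we work on this event. Constants are absolute except in Sec. II.

Equation (2) is solved path by path by $U_t[B]=e^{-i\sqrt\gamma LB_t}W_t$, where

$$\dot W=-ie^{i\sqrt\gamma LB_t}He^{-i\sqrt\gamma LB_t}W .$$

For a unit vector $\chi$, the *noise state* of $U_t\chi$ is its reduced state on the $L^2$ space of Brownian paths. It has the same nonzero spectrum as $\mathbb E|U_t\chi\rangle\langle U_t\chi|$.

A polynomial superoperator is a finite sum $\Psi X=\sum_iA_iXA_i'^\dagger$, with $A_i,A_i'$ noncommutative polynomials in $H,L$. We call a superoperator *admissible* if it is a limit of polynomial ones in the $2\to2$ norm, uniformly over pairs with $\|H\|,\|L\|\le2$. Its $2\to2$ norm for the free pair is denoted $\|\Psi\|_{\rm free}$.

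We use three results on random matrices.

**(R1) Strong convergence** [15, Theorem 1.1 and Corollary 1.2]. Let $P$ be a polynomial of bounded degree with $m\times m$ coefficients, $m\le N$. For each $\epsilon>0$, the probability that $\|P(H,L)\|>(1+\epsilon)\|P(\mathsf H,\mathsf L)\|$ tends to zero, uniformly in $m$ and the coefficients. If $P$ is fixed and has coefficients in an exact $C^*$-algebra, such as $\mathbb C$ or $C^*(\mathsf H,\mathsf L)$, then almost surely $\limsup\|P(H,L)\|\le\|P(\mathsf H,\mathsf L)\|$, in the minimal tensor norm.

**(R2) Asymptotic freeness** [16]. Normalized traces of polynomials in $H,L$ converge almost surely to their values under $\tau$. Also, $H$ is asymptotically free from bounded deterministic Hermitian matrices that have a limiting joint distribution.

**(R3) Concentration** [16]. A function of $(H,L)$ that is $K$-Lipschitz for $\|\cdot\|_2$ deviates from its median by more than $u$ with probability at most $2e^{-Nu^2/2K^2}$.

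### B. Properties and representation of the free model

1. The space $\mathcal F$ has an orthonormal basis of words in two letters, with $\Omega$ the empty word. If $\ell$ prepends one letter, the corresponding semicircular operator is $(\ell+\ell^\dagger)/\sqrt2$. Cutting words at that letter gives
$$\mathcal F=\bigoplus_{n\ge0}L^2(\mu)^{\otimes(n+1)} .$$
Here $\ell\chi=1\otimes\chi$, and the other semicircular operator multiplies by the first variable.

2. If all polynomials involved have degree less than $D$, then
$$\|A\|\le D^{3/2}\|A\|_\tau,\qquad \|\Psi\|_{\rm free}\le D^3\,\|\Psi(|\Omega\rangle\langle\Omega|)\|_2 . \tag{S1}$$
This is the Haagerup–Bożejko inequality [17]. To check it, use Wick's formula: the polynomial that creates the word $w$ from $\Omega$ is $\sum_{w=uv}\ell_u\ell_{\tilde v}^\dagger$, where $\tilde v$ is $v$ reversed. For fixed lengths of $u$ and $v$, the isometries involved have orthogonal ranges. The operator norm of such a part is therefore at most the $\ell^2$ norm of its coefficients. The same holds in a tensor product. Summing over lengths and using Cauchy–Schwarz gives (S1).

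3. Since $\tau$ is a trace, $\operatorname{Tr}(\sigma_tX)=\tau(X)$ for $X$ in the von Neumann algebra. For the same reason, if $V,V'$ are independent random unitaries in that algebra, the noise state of $VV'\Omega$ has those of $V\Omega$ and $V'\Omega$ as marginals. Entropy is thus subadditive under independent products, and in particular $S(t+t')\le S(t)+S(t')$.

4. For any state put $\Lambda=\sum_kp_k\log k$. Then
$$\Lambda\le S\le\Lambda+1+\log(1+\Lambda). \tag{S2}$$
The first inequality follows from $p_k\le1/k$. The second is Gibbs' inequality with reference weights proportional to $k^{-1-1/\Lambda}$.

**Lemma 1.** *Let $t\le T$ and $R=(2+\gamma)(2+T)$, and let $m\ge200R^2$ be an integer. There is a random polynomial $V$ of degree less than $2m$ such that*

$$\mathbb E\|(U_t-V)\chi\|^2\le4e^{-2m}$$

*for all Hermitian $H,L$ of norm at most $2$ and all unit vectors $\chi$. Consequently the noise state satisfies*

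$$\sum_{k\ge4^m}p_k\le4e^{-2m}. \tag{S3}$$

*Proof.* The $n$th term of the Picard series for Eq. (2) has degree at most $2n$. By Itô's isometry, its mean squared norm on $\chi$ obeys

$$a_n(t)\le[8T(1+\gamma)^2+8\gamma]\int_0^ta_{n-1}.$$

Hence $a_n\le(8R^2)^n/n!\le e^{-2n}$ for $n\ge m$. Let $V$ be the sum of the terms with $n<m$. The vector $V\chi$ lies in a deterministic space of dimension less than $4^m$, which gives (S3). ∎

By (S2) and (S3), $S(t)$ is locally bounded. Subadditivity then shows that $h=\inf_tS(t)/t$ exists and is finite.

### C. Shells of Kraus operators

Fix $T$ and put $J=2\lceil200R^2\rceil$. Choose an orthonormal basis $(\xi_k)$ of the noise space whose first $2^J$ elements are eigenvectors for the largest eigenvalues of the noise state of $\mathsf U_T\Omega$, in decreasing order.

For any pair $H,L$, the operators $K_k=\mathbb E[\bar\xi_kU_T]$ are Kraus operators of $\Phi_T$. Define

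$$\Psi_jX=\sum_{2^j\le k<2^{j+1}}K_kXK_k^\dagger\quad(0\le j<J),\qquad \Psi_J=\Phi_T-\sum_{j<J}\Psi_j .$$

These maps are completely positive and admissible. Put $E_j=\Psi_j^\dagger(1)$. Let $w_j=\tau(E_j)$, evaluated for the free pair, and let

$$M=\log2\sum_{j<J}jw_j .$$

By (S3), $w_J\le4e^{-J}$.

**Lemma 2.** *The following hold with absolute constants.*

*(a) $\|\Psi_j\|_{\rm free}\le\theta_j$, where $\theta_j=C_0J^32^{-j/2}$ for $j<J$ and $\theta_J=1$.*

*(b) Let $\|H\|,\|L\|\le2$, let $\chi$ be a unit vector, and put $q_j=\langle\chi,E_j\chi\rangle$. The noise state of $U_T\chi$ has entropy at most*

$$\log2\sum_{j<J}jq_j+2Jq_J+C\log J .$$

*(c) Both $M$ and $S(T)$ equal $hT+O(\log R)$.*

*Proof.* (a) For $k<2^J$ the vectors $K_k\Omega$ are orthogonal, with squared norms $p_k\le1/k$. Thus $\|\Psi_j(|\Omega\rangle\langle\Omega|)\|_2\le2^{-j/2}$. Lemma 1 with $m=2J$ approximates each $K_k$ in norm, within $2e^{-2J}$, by a polynomial of degree less than $4J$. This changes $\Psi_j$ by $O(e^{-J})$, and (S1) gives the bound. The map $\Psi_J$ is subunital and trace nonincreasing, so it is a contraction.

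(b) Removing the matrix elements between different shells can only increase the entropy. The shell label contributes at most $\log(J+1)$, and shell $j<J$ has dimension $2^j$. The eigenvalues of the last block are dominated by those of the full noise state. By (S2) and (S3), that block contributes at most $2Jq_J+C$.

(c) By (S2) and part (b), $M\le S(T)\le M+C\log J$. We also know that $hT\le S(T)$. It remains to bound $h$ from below.

Expand $\sigma_{nT}$ as the sum of the operators $\Psi_{j_n}\cdots\Psi_{j_1}(|\Omega\rangle\langle\Omega|)$, with traces $q_{\mathbf j}$. By property 3, each $j_i$ has marginal law $(w_j)$ under $q$. Concavity, the bound $S(\omega)\ge-\log\operatorname{Tr}\omega^2$, and part (a) give

$$S(nT)\ge\sum_{\mathbf j}q_{\mathbf j}\log\frac{q_{\mathbf j}^2}{\prod_i\theta_{j_i}^2}\ge-2n\log(J+1)-2n\sum_jw_j\log\theta_j\ge n(M-C\log J).$$

Divide by $n$ and let $n\to\infty$. ∎

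## II. Finite systems

Throughout this section $\gamma$ is fixed, and constants may depend on it. They never depend on $N$.

### A. Matrices of small rank

The difficulty at finite $N$ is that the same random matrices multiply from the left and from the right. On matrices of small rank, the right multipliers can be treated as arbitrary coefficients.

**Lemma 3.** *Let $\Psi$ be admissible, $\theta=\|\Psi\|_{\rm free}$ and $\epsilon>0$. There is $\delta>0$ such that, almost surely for all large $N$,*

$$|\operatorname{Tr}P\,\Psi P|\le(\theta+\epsilon)\operatorname{Tr}P,\qquad |\operatorname{Tr}Y\,\Psi X|\le(3\theta+\epsilon)\|X\|_2\|Y\|_2$$

*for all projections $P$ and all $X,Y\ge0$ of rank at most $\delta N$.*

*Proof.* By approximation we may take $\Psi X=\sum_{i=1}^rA_iXA_i'^\dagger$ polynomial. Constants in this proof may depend on these polynomials. We first show that, for any $\eta>0$ and suitable $\delta$,

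$$|\operatorname{Tr}Y\,\Psi X|\le\theta\|X\|_2\|Y\|_2+\eta m\|X\|\|Y\| \tag{S4}$$

whenever $X,Y\ge0$ have rank at most $m\le\delta N$. This includes the claim for projections.

For deterministic $m\times m$ matrices $b_i$ with $\|b_i\|\le C$, put $n(b)=\|\sum_iA_i(\mathsf H,\mathsf L)\otimes b_i^T\|$ and

$$f_b(H,L)=\sup_{x,y}\Big\{\Big|\sum_i\operatorname{Tr}y^\dagger A_i(H,L)\,x\,b_i\Big|-n(b)\|x\|_2\|y\|_2\Big\}.$$

The supremum is over $N\times m$ contractions $x,y$. On $\{\|H\|,\|L\|\le2\}$ this function is $C\sqrt m$-Lipschitz. Extend it to all pairs with the same constant. By (R1) its median is at most $\eta m/4$ for large $N$, uniformly in $b$ and $m$. By (R3),

$$\Pr[f_b>\eta m/2]\le2e^{-c\eta^2Nm}.$$

The function $f_b$ is also $Cm$-Lipschitz in $b$, for the operator norm. A $c\eta$-net of the tuples $b$ has at most $(C/\eta)^{2rm^2}$ elements. For small $\delta$, a union bound over the net and over $m\le\delta N$ is summable in $N$. Hence, almost surely for large $N$, $f_b\le3\eta m/4$ for *every* such $b$ and $m$.

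Now normalize $\|X\|=\|Y\|=1$. Write $X=xV^\dagger$ and $Y=yW^\dagger$ with $N\times m$ isometries $V,W$, and take $b_i=V^\dagger A_i'^\dagger W$. Each $b_i^T$ is the same compression of $\overline{A_i'(H,L)}$. The second part of (R1) gives

$$n(b)\le\Big\|\sum_iA_i(\mathsf H,\mathsf L)\otimes\overline{A_i'(H,L)}\Big\|\le\theta+o(1).$$

This proves (S4).

For the remaining claim we separate scales, as in [18]. Normalize $\|X\|_2=\|Y\|_2=1$ and fix an integer $\beta\ge2$. Let $X_i$ be the part of $X$ belonging to the eigenvalue indices $\beta^i\le k<\beta^{i+1}$. Put $x_i=\beta^{i/2}\|X_i\|$. Since the eigenvalues decrease, $\sum_ix_i^2\le3$. Define $Y_j$ and $y_j$ in the same way.

For $|i-j|\le1$, (S4) bounds $|\operatorname{Tr}Y_j\Psi X_i|$ by

$$\theta\|X_i\|_2\|Y_j\|_2+\eta\beta^{3/2}x_iy_j .$$

For $i\le j-2$ we use instead the bound

$$C\|X_i\|_1\|Y_j\|\le C\beta^{-(j-i-1)/2}\|X_i\|_2\,y_j ,$$

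and symmetrically for $j\le i-2$. The total is at most $3\theta+9\eta\beta^{3/2}+C\beta^{-1/2}$. Choose $\beta$ large and then $\eta$ small. ∎

### B. Uniform contraction

We need the presence of a gap, observed in [1], in the form of a norm bound. No sharp constant is required.

**Lemma 4.** *There are $c,C>0$ such that, almost surely for all large $N$,*

$$\|\Phi_tX\|_2\le Ce^{-ct}\|X\|_2$$

*for all traceless $X$ and all $t\ge0$. The same bound holds for $\Phi_t^\dagger$.*

*Proof.* Choose $s_0>0$ with $\hat\mu(s_0)=0$, and put $L'=e^{is_0H}Le^{-is_0H}$. Since $\tau(e^{is_0\mathsf H})=0$, the operators $\mathsf L$ and $\mathsf L'$ are free. We claim that

$$\|[L,X]\|_2^2+\|[L',X]\|_2^2\ge c\|X\|_2^2\qquad(\operatorname{Tr}X=0). \tag{S5}$$

It suffices to treat Hermitian $X$. In the eigenbasis of $X$, the left side is the Dirichlet form of a weighted graph with degrees at most $8$. By Cheeger's inequality, used as in [19], it suffices to bound that form below by $c\operatorname{Tr}P$ for projections $P$ of rank at most $N/2$.

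*Small rank.* Let $f$ be a Lipschitz function that maps $\mu$ to the uniform law on the unit circle. Then $f(\mathsf L)$ and $f(\mathsf L')$ are free Haar unitaries. The average of the conjugations by these unitaries and their inverses has free norm $\sqrt3/2$, by Kesten's theorem [20] and Fell absorption. For rank at most $\delta N$, Lemma 3 therefore gives

$$\|[f(L),P]\|_2^2+\|[f(L'),P]\|_2^2\ge c\operatorname{Tr}P .$$

Since $\|[f(L),P]\|_2\le\operatorname{Lip}(f)\|[L,P]\|_2$, and likewise for $L'$, the required bound follows.

*Rank between $\delta N$ and $N/2$.* We use a counting argument of the kind in [21]. Condition on $L$, with eigenvalues $\kappa_a$. We need only consider projections with $\|[L,P]\|_2\le\epsilon^2\sqrt N$, where $\epsilon$ is a small constant.

Each such projection is within $\epsilon\sqrt N$ of a matrix supported on $|\kappa_a-\kappa_b|\le\epsilon$. These matrices form a space of dimension at most $C\epsilon N^2$. The projections under consideration therefore have a $4\epsilon\sqrt N$-net, drawn from among themselves, of size at most $(3/\epsilon)^{C\epsilon N^2}$.

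For a fixed projection of rank $pN$, (R2) gives $N^{-1}\|[L',P]\|_2^2=p(1-p)+o(1)$ in probability. This is uniform in $P$, by passing to subsequences. The function $\|[L',P]\|_2$ is $C$-Lipschitz in $H$. By (R3), it is below $\sqrt{\delta N}/3$ with probability at most $2e^{-c\delta N^2}$. For small $\epsilon$, a union bound over the net proves (S5).

Now let $X$ be traceless with $\|X\|_2=1$, and put $T_0=s_0+1$. Define

$$\eta^2=\int_0^{T_0}\|[L,\Phi_tX]\|_2^2\,dt=\frac{1-\|\Phi_{T_0}X\|_2^2}{\gamma}.$$

By Duhamel's formula, $\Phi_tX$ is within $C\eta$ of $Y_t=e^{-iHt}Xe^{iHt}$ for $t\le T_0$. Hence $\int_0^{T_0}\|[L,Y_t]\|_2^2\,dt\le C\eta^2$.

We have $\|[L,Y_{t+s_0}]\|_2=\|[L',Y_t]\|_2$. Integrating (S5) for $Y_t$ over $0\le t\le1$ gives $\eta\ge c$. Thus $\Phi_{T_0}$ is a strict contraction on traceless matrices, and so is its adjoint. Iterate. ∎

By (R2) and Lemma 4,

$$\operatorname{Tr}\sigma_t^2=\lim_{N\to\infty}N^{-2}\operatorname{Tr}(\Phi_t^\dagger\Phi_t)\le Ce^{-2ct}.$$

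Therefore $h>0$.

### C. Proof of Theorem 1

Fix $\epsilon>0$. Take $T$ large, put $s=\sqrt T$, and use the shells of Sec. I C. Here $J\le CT^2$. All statements below hold almost surely for large $N$.

*Shell probabilities.* We first show that a waiting time $s$ makes the shell probabilities almost independent of the state:

$$\|\Phi_s^\dagger(E_j)-w_j\|\le T^{-10}\qquad(0\le j\le J). \tag{S6}$$

For the free pair, the operator on the left has $\tau$-norm at most $Ce^{-cs}$, by Lemma 4 and (R2). By Lemma 1, it is within $Ce^{-J}$ in operator norm of a polynomial of degree $O(J)$. By (S1), its operator norm is at most $CJ^{3/2}(e^{-cs}+e^{-J})$. For large $T$, (R1) now gives (S6).

*Upper bound on entropy.* Apply $\Phi_T$ to a purification of its input. By subadditivity, the entropy of the system increases by at most the entropy of the noise state.

Lemma 2(b) bounds this increase by $CT^2$ in the first time block. Every later input has the form $\Phi_s\rho'$. For these blocks, (S6) and Lemma 2(b,c) bound the increase by $hT+C\log T$. Entropy is nondecreasing under $\Phi_t$. For large $T$ we conclude that every pure state satisfies

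$$S(\Phi_t\rho)\le(1+\epsilon)ht+C_\epsilon\qquad(t\ge0). \tag{S7}$$

*Spreading of the state.* Put $\Gamma_j=\Psi_j\Phi_s$, so that $\sum_j\Gamma_j=\Phi_{T+s}$ and $\|\Gamma_j\|_{\rm free}\le\theta_j$. Choose $\delta$ so that the second bound of Lemma 3 holds for each $\Gamma_j$ with constant $4\theta_j$.

For $Z\ge0$ define

$$Z^\sharp=\Big(Z-\frac{\operatorname{Tr}Z}{\delta N}\Big)_+ .$$

This matrix has rank at most $\delta N$. It satisfies

$$0\le Z-Z^\sharp\le\frac{\operatorname{Tr}Z}{\delta N},\qquad \|Z^\sharp\|_2^2\le\operatorname{Tr}Z^\sharp Z .$$

Given any state $\rho$, define recursively $X_\emptyset=\rho^\sharp$ and $X_{\mathbf jj}=(\Gamma_jX_{\mathbf j})^\sharp$. Lemma 3 and (S6) give, for $\mathbf j=(j_1,\dots,j_n)$,

$$\|X_{\mathbf j}\|_2\le\prod_i4\theta_{j_i},\qquad \operatorname{Tr}X_{\mathbf j}\le\prod_i(w_{j_i}+T^{-10}).$$

The parts discarded at any one step sum to at most $1/(\delta N)$ in operator order. Unital positive maps preserve this bound. Hence

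$$\Phi_{n(T+s)}\rho=\sum_{\mathbf j}X_{\mathbf j}+Y_n,\qquad 0\le Y_n\le\frac{n+1}{\delta N}.$$

Let $a_j=-\log(4(J+1)\theta_j)$ and $\bar a=\sum_jw_ja_j$. Then $|a_j|\le CT^2$, and $2\bar a\ge hT-C\log T$ by Lemma 2(c). Call $\mathbf j$ good if $\sum_ia_{j_i}\ge n(\bar a-1)$.

The sum of the good $X_{\mathbf j}$ has Hilbert–Schmidt norm at most $e^{-n(\bar a-1)}$. With $\alpha=T^{-5}$, the other terms have total trace at most

$$\Big[e^{-\alpha}\sum_j(w_j+T^{-10})e^{-\alpha(a_j-\bar a)}\Big]^n\le\big[e^{-\alpha}(1+CT^{-6})\big]^n\le e^{-\alpha n/2}.$$

Taking $T$ large, we obtain for every state and every $t\ge0$ a decomposition $\Phi_t\rho=G+G'$ into positive matrices, with

$$\|G\|_2\le C_\epsilon\Big(e^{-(1-\epsilon)ht/2}+\frac{1+t}{\sqrt N}\Big),\qquad \operatorname{Tr}G'\le C_\epsilon e^{-c_\epsilon t}. \tag{S8}$$

*Conclusion.* Let $t=a\log N/h$. By concavity,

$$S(\Phi_t\rho)\ge(\operatorname{Tr}G)\log\frac{(\operatorname{Tr}G)^2}{\|G\|_2^2}.$$

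Together with (S7), (S8) and $S\le\log N$, this proves part 1, since $\epsilon$ is arbitrary.

For part 2, let $a<b<1$, and let $\pi$ be the total weight of the eigenvalues of $\Phi_t\rho$ with index above $N^b$. By (S8), the largest $N^{(1-2\epsilon)a}$ eigenvalues have total weight $o(1)$. Then (S2) and (S7) give

$$(1-2\epsilon)a+(b-a)\pi\le(1+\epsilon)a+o(1).$$

Thus $\pi\to0$ uniformly. The state is concentrated on a subspace of dimension $N^b=o(N)$, which proves part 2.

For part 3, choose $1<a'<a$ and $\epsilon$ with $(1-\epsilon)a'>1$. At time $a'\log N/h$, (S8) gives $\sqrt N\|G\|_2=O(\log N)$ and $\operatorname{Tr}G'\to0$. During the remaining time, Lemma 4 contracts the traceless part of $G$ by a negative power of $N$. Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, the trace distance tends to zero. ∎

## III. The small $\gamma$ limit

Put $\lambda=\gamma/2$, $g=\log(1/\lambda)$ and $T=g^2/\lambda$. Let $\vartheta$ be an independent exponential time with mean $T$, and let $\bar\sigma=\mathbb E\sigma_\vartheta$. Then

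$$S(\bar\sigma)=hT+O(g). \tag{S9}$$

The lower bound follows from concavity and $S(t)\ge ht$. For the upper bound, the integer and fractional parts of $\vartheta$ are independent, so property 3 applies. The fractional part contributes $O(1)$, by Lemma 1. The integer part contributes at most its own Shannon entropy, which is $O(g)$, plus $\mathbb ES(\lfloor\vartheta\rfloor)$. The latter is at most $hT+O(g)$ by Lemma 2(c).

### A. Reduction to independent jumps

Use property 1 with $\mathsf L=(\ell+\ell^\dagger)/\sqrt2$, so that $\mathsf H$ multiplies by the first variable. We compare $\psi_t=\mathsf U_t\Omega$ with the solution of

$$d\phi=\Big(-i\mathsf H-\frac\lambda2\Big)\phi\,dt-i\sqrt\lambda\,\ell\phi\,dB,\qquad\phi_0=\Omega .$$

Norms of random vectors will include the mean square over the noise. Both $\psi_t$ and $\phi_t$ have norm one. Itô's formula and $\ell^\dagger\ell=1$ give

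$$\Big|\frac d{dt}\mathbb E\langle\psi,\phi\rangle\Big|=\frac\lambda2\Big|\mathbb E\langle\psi,(\ell^2-\ell^{\dagger2}-\ell\ell^\dagger)\phi\rangle\Big|\le\lambda\big(\|\ell^\dagger\psi\|+\|\ell^\dagger\phi\|\big).$$

The operator $\ell^\dagger$ integrates the first variable against $\mu$. By Plancherel's theorem,

$$\int\|\ell^\dagger e^{-is\mathsf H}\chi\|^2ds\le2\pi\|\nu\|_\infty\|\chi\|^2 .$$

Also $\|\psi_{t+s}-e^{-is\mathsf H}\psi_t\|^2\le C\lambda s$ for $\lambda s\le1$, and likewise for $\phi$. On any time interval of length $\lambda^{-1/2}$, the averages of $\|\ell^\dagger\psi\|^2$ and $\|\ell^\dagger\phi\|^2$ are therefore $O(\lambda^{1/2})$. It follows that

$$\|\psi_t-\phi_t\|^2\le C\lambda^{5/4}(t+\lambda^{-1/2}).$$

With $\tilde\sigma=\mathbb E|\phi_\vartheta\rangle\langle\phi_\vartheta|$, we obtain

$$\|\bar\sigma-\tilde\sigma\|_1\le C\lambda^{1/8}g. \tag{S10}$$

To pass to entropies we need a moment bound. For a word, let $d$ be its length and $n$ its number of letters $\mathsf L$. The Picard estimate of Lemma 1 applies to both $\psi_t$ and $\phi_t$. It bounds the weight of $\{d\ge2m\}$ by $4e^{-2m}$ once $m\ge C(1+t)^2$. The operator $\mathsf H$ preserves $n$. In the interaction picture, the same estimate therefore bounds the weight of $\{n\ge2m\}$ once $m\ge C(1+\lambda t)^2$.

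Both $\bar\sigma$ and $\tilde\sigma$ thus satisfy $\langle n^4\rangle\le Cg^{16}$ and $\langle d\rangle\le CT^2$. For $A=(n+1)\log(d+2)$, this gives $\langle A^2\rangle\le Cg^{10}$.

A word is determined by its $n+1$ run lengths, so at most $2xe^x\le e^{2x}$ words have $A\le x$. Since eigenvalues majorize diagonal entries, both states satisfy

$$\sum_kp_k\log^2k\le4\langle A^2\rangle\le Cg^{10}.$$

The $\ell^1$ distance between the ordered eigenvalues is at most the trace norm in (S10). Cauchy–Schwarz now gives $\Lambda(\bar\sigma)-\Lambda(\tilde\sigma)\to0$. By (S2),

$$S(\bar\sigma)=S(\tilde\sigma)+O(\log g). \tag{S11}$$

### B. The entropy of one jump

Put $\lambda'=\lambda+1/T$, $q=\lambda/\lambda'$ and $e_s(x)=e^{-isx}\in L^2(\mu)$. Expanding $\phi$ in the number of jumps gives

$$\tilde\sigma=\bigoplus_{n\ge0}(1-q)q^n\varrho^{\otimes(n+1)},\qquad \varrho=\int_0^\infty\lambda'e^{-\lambda's}|e_s\rangle\langle e_s|\,ds .$$

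The mean of $n$ is $\lambda T=g^2$. Therefore

$$S(\tilde\sigma)=(1+g^2)S(\varrho)+O(\log g). \tag{S12}$$

We evaluate $S(\varrho)$ by a moment argument of Kac–Murdock–Szegő type [22]. Let $r_k$ be the eigenvalues of $\varrho$, in decreasing order. Let the random variable $z_\lambda$ equal $r_k/\lambda'$ with probability $r_k$. With cyclic indices,

$$\langle z_\lambda^{m-1}\rangle=\lambda'\int_{\mathbb R_+^m}e^{-\lambda'\sum_is_i}\prod_{i=1}^m\hat\mu(s_i-s_{i+1})\,ds\;\longrightarrow\;\frac{(2\pi)^{m-1}}m\int\nu^m .$$

To obtain the limit, integrate over $\min_is_i$ at fixed differences and apply dominated convergence. The limiting moments are those of $z=2\pi\nu(x)v$, where $x$ has law $\mu$ and $v$ is independent and uniform on $[0,1]$. Thus $z_\lambda\to z$ in distribution.

It remains to control small eigenvalues. The commutator of $\mathsf H$ with the length $d$ is bounded, so $\langle e_s,d\,e_s\rangle\le Cs$. Hence $\sum_kkr_k\le C/\lambda'$. By Hölder's inequality,

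$$\langle z_\lambda^{-1/4}\rangle\le\lambda'^{1/4}\Big(\sum_kr_k(1+\lambda'k)\Big)^{3/4}\Big(\sum_k(1+\lambda'k)^{-3}\Big)^{1/4}\le C .$$

So $\log z_\lambda$ is uniformly integrable, and

$$S(\varrho)+\log\lambda'=-\langle\log z_\lambda\rangle\longrightarrow1-\log2\pi-\int\nu\log\nu .$$

For the semicircle law, $-\int\nu\log\nu=\log(\pi\sqrt2)-\frac12$. Since $\lambda'/\lambda\to1$, we find

$$S(\varrho)=\log(\sqrt{2e}/\gamma)+o(1).$$

Equations (S9), (S11) and (S12) give $h=\lambda S(\varrho)+O(\lambda/g)$. This proves Theorem 2. ∎

## IV. The large $\gamma$ limit

Throughout this section $\mathcal D=[\mathsf L,\cdot\,]$.

### A. Upper bound

We first bound the response to a change of the noise, by an $H_{-1}$ estimate in the spirit of [23].

**Lemma 5.** *If $f$ is Lipschitz on $[0,u]$ and vanishes at both endpoints, then*

$$\mathbb E\,\|\mathsf U_u[B+f]-\mathsf U_u[B]\|_\tau^2\le C\gamma^{-1/2}\int_0^u|f(t)|\,dt .$$

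*Proof.* Put $k=\sqrt\gamma f(t)$ and $\mathsf H_t=e^{ik\mathsf L}\mathsf He^{-ik\mathsf L}$. The process $V_t=e^{ik\mathsf L}\mathsf U_t[B+f]$ solves Eq. (2) with Hamiltonian $\mathsf H_t$. Hence $Z=\mathbb E\,V_t\mathsf U_t[B]^\dagger-1$ satisfies $Z_0=0$ and

$$\dot Z=-i(\mathsf H_tZ-Z\mathsf H)-\frac\gamma2\mathcal D^2Z-i(\mathsf H_t-\mathsf H).$$

We have $\mathsf H_t-\mathsf H=\mathcal DF_t$, where $F_t=i\int_0^ke^{ib\mathsf L}\mathsf He^{-ib\mathsf L}db$. By freeness,

$$\|F_t\|_\tau^2=\frac12\int_0^k\!\!\int_0^k|\hat\mu(b-b')|^2db\,db'\le C|k| .$$

The equation for $Z$ gives

$$\frac d{dt}\|Z\|_\tau^2\le-\frac\gamma2\|\mathcal DZ\|_\tau^2+\frac2\gamma\|F_t\|_\tau^2,\qquad \Big|\frac d{dt}\tau(Z)\Big|\le\|F_t\|_\tau\|\mathcal DZ\|_\tau .$$

The first inequality yields $\int\|\mathcal DZ\|_\tau^2\le4\gamma^{-2}\int\|F_t\|_\tau^2$. The second then yields $|\tau(Z_u)|\le2\gamma^{-1}\int\|F_t\|_\tau^2$. The quantity in the lemma equals $-2\operatorname{Re}\tau(Z_u)$. ∎

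Let $T$ be a power of two, and use the Lévy expansion

$$B_t=Z_0\,\frac t{\sqrt T}+\sum_IZ_If_I(t).$$

Here $I$ runs over the dyadic subintervals of $[0,T]$, and $f_I$ is the tent function on $I$ of height $\sqrt{|I|}/2$. The coefficients are independent standard Gaussians.

The noise space is the tensor product of the corresponding one-mode spaces. By subadditivity and lower semicontinuity of entropy, $S(T)$ is at most the sum of the one-mode entropies. The derivative of $\mathsf U_T$ in $Z_0$ has norm at most $\sqrt{2\gamma T}$. That mode has mean Hermite degree at most $2\gamma T$, so it contributes $O(\log(2+\gamma T))$.

Consider a mode with $|I|=u$, and put $\epsilon_u=u^{3/2}\gamma^{-1/2}$. Regard $\mathsf U_T\Omega$ as a vector-valued function $F(Z_I)$, including the other modes in the target space. Lemma 5 and the unitary invariance of $\|\cdot\|_\tau$ give

$$\mathbb E\|F(Z+b)-F(Z)\|^2\le C|b|\epsilon_u . \tag{S13}$$

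Let $\pi_k$ be the weight of the $k$th Hermite polynomial in $F$, and let $\varphi$ be the standard Gaussian density. For standard Gaussians $Z,Z'$ with correlation $r\in[0,1)$, the joint density is at most

$$\frac{\varphi(z)+\varphi(z')}2\cdot\frac{e^{-(z-z')^2/[8(1-r)]}}{\sqrt{2\pi(1-r^2)}} .$$

Mehler's formula and (S13) therefore imply

$$2\sum_k\pi_k(1-r^k)=\mathbb E\|F(Z)-F(Z')\|^2\le C\epsilon_u\sqrt{1-r}.$$

Taking $r=1-1/m$ gives $\sum_{k\ge m}\pi_k\le C\epsilon_um^{-1/2}$.

The entropy of the mode is at most the Shannon entropy of $(\pi_k)$. Group the indices $k\ge1$ dyadically. Use $-\pi_0\log\pi_0\le1-\pi_0$, and $p-p\log p\le C_\alpha p^\alpha$ for $p\le1$. For each $\alpha\in(0,1)$, the entropy is then at most

$$C_\alpha\sum_{j\ge0}(1+j)(\epsilon_u2^{-j/2})^\alpha\le C_\alpha'\epsilon_u^\alpha .$$

Put $u_*=\gamma^{1/3}$, so that $\epsilon_u=(u/u_*)^{3/2}$. Take $\alpha=5/6$ for $u\le u_*$ and $\alpha=1/2$ otherwise. There are $T/u$ modes of length $u$. Letting $T\to\infty$,

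$$h\le C\sum_{u\in2^{\mathbb Z}}\frac1u\min\big\{(u/u_*)^{5/4},(u/u_*)^{3/4}\big\}\le C\gamma^{-1/3}.$$

### B. Lower bound

Fix $t$, and let $\xi_s=\Phi_s(\sqrt{\sigma_t})$, a Hilbert–Schmidt operator on $\mathcal F$. The relative entropy satisfies $D(\rho\|\sigma)\ge-2\log\operatorname{Tr}\sqrt\rho\sqrt\sigma$. By the Jensen and Cauchy–Schwarz inequalities,

$$S(t+s)-S(t)=\mathbb E\,D(\mathsf U_s\sigma_t\mathsf U_s^\dagger\,\|\,\sigma_{t+s})\ge-\log\|\xi_s\|_2^2 . \tag{S14}$$

We show that $\|\xi_s\|_2^2$ falls below $1/2$ within time $C\gamma^{1/3}$, uniformly in $t$. The method is a hypocoercive energy estimate [24].

Use property 1 with $\mathsf H=(\ell+\ell^\dagger)/\sqrt2$, and view $\xi$ as a kernel in $\mathcal F\otimes\mathcal F$. Let $x,y$ be the first variables of the two factors, and let $\ell_1,\ell_2$ be their creation operators. Then

$$\mathcal L=-\frac i{\sqrt2}(\mathcal A+\mathcal A^\dagger)-\frac\gamma2\mathcal D^2,\qquad \mathcal A=\ell_1-\ell_2,\qquad\mathcal D=x-y .$$

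Put $r=\gamma^{-2/3}\le1$, and let $P$ be the projection onto $|x-y|\le r$. For $\|\xi\|\le1$, write $e=\|\mathcal D\xi\|/r$. Three estimates will be used:

$$\|P\ell_i\|\le C\sqrt r,\qquad \|\ell_i^\dagger\xi\|^2\le Cre,\qquad |\langle P\ell_1\xi,P\ell_2\xi\rangle|\le Cre. \tag{S15}$$

The first follows from the identity

$$\|P\ell_1\xi\|^2=\int\mu([y-r,y+r])\,|\xi|^2 . \tag{S16}$$

For the second, apply Cauchy–Schwarz with weight $b^2+(x-y)^2$. This gives $\|\ell_i^\dagger\xi\|^2\le C(b\|\xi\|^2+\|\mathcal D\xi\|^2/b)$, and we take $b=re$. For the third, replace the kernel by its pointwise modulus $|\xi|$ and drop $P$. The resulting upper bound is

$$\langle\ell_1|\xi|,\ell_2|\xi|\rangle=\langle\ell_2^\dagger|\xi|,\ell_1^\dagger|\xi|\rangle ,$$

to which the second estimate applies.

Let $Q=P\mathcal AP$. We have $\|(1-P)\xi\|\le e$ and $\gamma\|P\mathcal D^2\xi\|\le\gamma r^2e=\sqrt r\,e$. Together with (S15), these give

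$$\|Q\|\le C\sqrt r,\qquad\|Q^\dagger\xi\|\le C\sqrt{re},\qquad P\mathcal L\xi=-\frac i{\sqrt2}Q\xi+O\big(\sqrt r(\sqrt e+e)\big).$$

They also give

$$\|Q\xi\|^2\ge\tfrac12\|P\ell_1\xi\|^2-Cr(e+e^2).$$

Define $\mathcal E(s)=\operatorname{Re}\langle\xi_s,-iQ\xi_s\rangle$. Then $|\mathcal E|\le C\sqrt r$, and

$$\dot{\mathcal E}=\operatorname{Re}\langle P\mathcal L\xi,-iQ\xi\rangle+\operatorname{Re}\langle Q^\dagger\xi,-iP\mathcal L\xi\rangle\ge c\|P\ell_1\xi\|^2-Cr(\sqrt e+e^2). \tag{S17}$$

The Kadison–Schwarz inequality gives $\xi_s^2\le\sigma_{t+s}$. By property 3, the squared norm of $\xi_s$ on $\{|y|>1\}$ is therefore at most

$$\mu(\{|y|>1\})=\frac12-\frac1\pi<\frac14 .$$

For $|y|\le1$ we have $\mu([y-r,y+r])\ge r/\pi$. As long as $\|\xi_s\|^2\ge1/2$, (S16) gives $\|P\ell_1\xi_s\|^2\ge r/(4\pi)$. By Young's inequality, (S17) then becomes

$$\dot{\mathcal E}\ge r(c-Ce^2).$$

On the other hand, $\frac d{ds}\|\xi_s\|^2=-\sqrt r\,e^2$, so $\int_0^\infty e^2ds\le r^{-1/2}$. If $\|\xi_s\|^2\ge1/2$ up to time $s_*$, integration gives $crs_*\le C\sqrt r$. Thus $s_*\le C\gamma^{1/3}$.

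By (S14), $S$ increases by at least $\log2$ on every time interval of length $C'\gamma^{1/3}$. Hence $h\ge c\gamma^{-1/3}$, which completes the proof of Theorem 3. ∎

## References

[1] T. Can, V. Oganesyan, D. Orgad and S. Gopalakrishnan, Phys. Rev. Lett. **123**, 234103 (2019); arXiv:1902.01414.

[2] T. Can, *Random Lindblad dynamics*, arXiv:1902.01442.

[3] S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński and K. Życzkowski, *Universal spectra of random Lindblad operators*, arXiv:1811.12282.

[4] L. Sá, P. Ribeiro and T. Prosen, *Spectral and steady-state properties of random Liouvillians*, arXiv:1905.02155.

[5] Y. Yang, Z. Xu and A. del Campo, *Decoherence rate in random Lindblad dynamics*, arXiv:2402.04705.

[6] L. Sá, P. Ribeiro and S. Denisov, *What we talk about when we talk about dissipative quantum chaos*, arXiv:2605.21628.

[7] M. J. Kastoryano, D. Reeb and M. M. Wolf, J. Phys. A **45**, 075307 (2012).

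[8] E. Vernier, SciPost Phys. **9**, 049 (2020).

[9] W. H. Zurek and J. P. Paz, Phys. Rev. Lett. **72**, 2508 (1994).

[10] R. Alicki, A. Łoziński, P. Pakoński and K. Życzkowski, *Quantum dynamical entropy and decoherence rate*, arXiv:quant-ph/0309194.

[11] R. Alicki and M. Fannes, Lett. Math. Phys. **32**, 75 (1994).

[12] E. Lubetzky and Y. Peres, Geom. Funct. Anal. **26**, 1190 (2016).

[13] C. Bordenave and H. Lacoin, *Cutoff at the entropic time for random walks on covered expander graphs*, arXiv:1812.06769.

[14] Y. Sun *et al.*, *Fractional quantum Zeno effect emerging from non-Hermitian physics*, arXiv:2207.03459.

[15] C.-F. Chen, J. Garza-Vargas and R. van Handel, *A new approach to strong convergence II. The classical ensembles*, arXiv:2412.00593.

[16] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[17] U. Haagerup, Invent. Math. **50**, 279 (1979); M. Bożejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **2**, 203 (1999).

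[18] Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).

[19] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[20] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959).

[21] D. Voiculescu, Geom. Funct. Anal. **6**, 172 (1996).

[22] M. Kac, W. L. Murdock and G. Szegő, J. Rational Mech. Anal. **2**, 767 (1953).

[23] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).

[24] C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc. **202**, no. 950 (2009).
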